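# The Limits of Function Approximation with Generative Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the create-to-reuse problem of Xu, Jain, Wilder and Singh (2025), an agent serves each context either by paying for a new, permanent action or by reusing an old one at an unknown mismatch loss. Their analysis covers quadratic losses and leaves neural and kernel models open. We determine the worst-case cost of learning when the loss is a squared distance under an unknown embedding into $\mathbb R^r$, taken from an arbitrary class $\mathcal G$. The best additive term that can accompany a constant competitive ratio is $\tilde\Theta(\sqrt{rT\log|\mathcal G|})$. The lower bound holds on instances whose offline optimum is at most $\max\{r,2\}$. The matching upper bound depends on neither the library size nor an eluder dimension. We deduce tight rates for ReLU networks and nonparametric classes, and minimax regret $\tilde\Theta(T^{2/3})$ for scalar kernel embeddings. In the original $d$-dimensional quadratic model, every constant competitive ratio requires an additive term $\Omega(d\sqrt T)$.

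## 1 Introduction

An agent that can generate actions must decide when a stored action is good enough. This requires a notion of similarity, which it has to learn from the outcomes of its own reuse decisions. Xu et al. (2025) model the mismatch by an unknown quadratic form on $\mathbb R^d$. Their regret bound rests on a guarantee of the form
$$\mathbb E[ALG]\le 60\,\mathbb E[OPT]+O(d\sqrt{T\log T})$$
(their Lemmas B.3 and B.8). Both of their healthcare experiments fall outside the useful range of this guarantee.

**Example 1.1 (Neural similarity).** One experiment models the mismatch by a neural network. The guarantee does not apply, and the authors pose the extension to networks and kernels as an open direction.

**Example 1.2 (Wide embeddings).** The other experiment uses the loss $\langle\vartheta,x-f\rangle^2$ on 839 queries. At this horizon $d\sqrt T$ exceeds $T$ once $d\ge29$, far below the dimension of a sentence embedding.

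**Problem Formulation (preview).** Reusing the action created for context $f$ on context $x$ costs $\|g^*(x)-g^*(f)\|^2$, where $g^*$ is an unknown member of a class $\mathcal G$ of maps into $\mathbb R^r$. We ask for the smallest additive term $R$ for which some algorithm guarantees $\mathbb E[ALG]\le O(1)\cdot\mathbb E[OPT]+R$.

**Summary of Contributions.**

1. **A lower bound for general classes.** We construct instances on which the offline optimum pays at most $\max\{r,2\}$ and every learner pays $\tilde\Omega(\sqrt{rT\log|\mathcal G|})$ (Theorem 5.4).
2. **A matching algorithm.** This additive term is attainable for every finite class and every context distribution (Theorem 5.3).
3. **Tight rates for concrete models.** We obtain $\sqrt{rPT}$ for ReLU networks with $P$ parameters, $T^{(\alpha+2)/(\alpha+4)}$ under metric entropy $\varepsilon^{-\alpha}$, and $\min\{\sqrt{dT},T^{2/3}\}$ for Example 1.2, all up to logarithms (Corollary 6.1).
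4. **A limit within the quadratic model.** No constant competitive ratio permits an additive term $o(d\sqrt T)$ (Theorem 5.5).

**Technical Novelty.** The library is a large set of arms whose features are themselves unknown. A hypothesis can hide one good arm among them, and finding it may require testing them all. We let each hypothesis be optimistic, but charge it a *price* for relying on an arm that other arms cannot verify. A dimension count shows that the weighted average price is $\tilde O(r)$. The create-to-reuse structure then enters: because arms are sampled from the context stream, there is a competitive way to use the library that pays only this average price. For the lower bound, we make creation uninformative: the learner can easily own a perfect action for every context and still not know which one it is.

**Paper Organization.** Section 2 reviews earlier work, and Section 3 defines the model. Sections 4 and 5 present the algorithm and the bounds, which Section 6 applies to concrete classes. Sections 7 and 8 discuss and summarize the results. Appendix A proves the three theorems.

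## 2 Related Works

**Creation and Reuse.** The closest work is Xu et al. (2025). We use their protocol and benchmarks, but none of their proofs. Xu, Wilder and Singh (2026) study tool acquisition and solve a separable model with known parameters. In semantic caching, Atalar et al. (2026a) assume a known mismatch function, while Atalar et al. (2026b) learn it with kernel confidence bounds. Both consider a cache of fixed size.

**Online Facility Location.** Creating with probability proportional to the service cost is due to Meyerson (2001), as is the analysis through the inner half of each optimal cluster. Kaplan, Naori and Raz (2023) and Huang and Jiang (2026) refine the random-order theory. Distances are known in all these works.

**Contextual Bandits.** With $K$ arms and a class $\mathcal F$, the optimal regret is $\tilde\Theta(\sqrt{KT\log|\mathcal F|})$ (Agarwal et al., 2012; Foster and Rakhlin, 2020). Here $K$ would be the library size, which can be polynomial in $T$. Zhu et al. (2022) remove the dependence on $K$ when the arms have known features. Jedra et al. (2024) allow unknown low-rank features, with bounds that grow with the numbers of contexts and arms. Our lower bound uses independent context types as in Agarwal et al. (2012) and the change of measure of Auer et al. (2002).

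**Optimistic Estimation.** Favoring hypotheses that promise small loss is the idea of Feel-Good Thompson Sampling (Zhang, 2022) and of Foster et al. (2023). Lemma A.5 adapts their exponential-weights argument. Trading loss against posterior variance comes from information-directed sampling (Russo and Van Roy, 2018). We also use the sparse covers of Awerbuch and Peleg (1990), and weights resembling those of priority sampling (Duffield, Lund and Thorup, 2007). The main new steps in the upper bound are Lemmas A.2 and A.3.

## 3 Problem Setup

Let $\mathcal X$ be a measurable context space. An action is identified by the context for which it was created, called its *key*. The horizon $T\ge2$ is known.

> Start with the library $S_1=\emptyset$. For $t=1,\dots,T$, observe $x_t\in\mathcal X$ and choose one option.
>
> (a) **Create.** Pay $1$ and add $x_t$ to the library. No feedback is given.
>
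> (b) **Reuse.** Choose $f_t\in S_t$, pay $\ell(x_t,f_t)$, and observe $y_t=\ell(x_t,f_t)+N_t$.

Another fixed creation cost $c$ changes every total cost by a factor of at most $\max\{c,1/c\}$. Write $\mathbb B=\{v\in\mathbb R^r:\|v\|\le1/2\}$.

**Assumption 3.1 (Embedding loss).** The learner knows a class $\mathcal G$ of measurable maps $\mathcal X\to\mathbb B$. For a map $g$, put
$$\ell_g(x,f)=\|g(x)-g(f)\|^2\in[0,1].$$
The true loss is $\ell=\ell_{g^*}$ for an unknown $g^*\in\mathcal G$.

**Why an embedding loss?** A linear map $g(x)=Ax$ gives the loss $(x-f)^\top W(x-f)$ of Xu et al., with $W=A^\top A$. The assumption keeps their squared-distance geometry and allows any representation.

## 4 Algorithm

The algorithm maintains a distribution $p_t$ over maps $\mathcal X\to\mathbb B$ and a positive *credit* $\nu_t(f)$ for each key. Let $\bar\ell_t(x,f)$ and $V_t(x,f)$ be the mean and variance of $\ell_g(x,f)$ under $g\sim p_t$. Put $L=1+\log_2T$. Evaluation $(g,x)\mapsto g(x)$ is assumed measurable, and ties are broken by creation order.

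**Prices.** Fix a round and omit its index. The function $\rho=\sqrt{\bar\ell}$ is a pseudometric, since $\rho(x,f)$ is the $L^2(p)$ norm of $g(x)-g(f)$. For each integer $0\le j<\lceil\log_4T\rceil$, let $\mathcal Q_j$ be the sparse cover of $(S,\rho)$ at scale $2^{1-j}$ given by Lemma A.1.

For $Q\in\mathcal Q_j$ and maps $g,g'$, consider the space of functions on $Q$ spanned by the constant $1$, the function $\|g\|^2-\|g'\|^2$, and the coordinates of $g$ and $g'$. Its dimension is at most $2r+2$. Equip it with the norm
$$\|h\|_Q^2=\frac1{\nu(Q)}\sum_{f\in Q}\nu(f)h(f)^2.$$
For an orthonormal basis $(u_i)$, define the *leverage* $\operatorname{lev}_{Q,g,g'}(f)=\sum_iu_i(f)^2$. For every $h$ in the space,
$$h(f)^2\le\operatorname{lev}_{Q,g,g'}(f)\,\|h\|_Q^2,\qquad \sum_{f\in Q}\nu(f)\operatorname{lev}_{Q,g,g'}(f)\le(2r+2)\nu(Q).\tag{1}$$
The price of key $f$ for hypothesis $g$ is
$$\lambda_g(f)=512L^3\sum_j\ \sum_{Q\in\mathcal Q_j:\,f\in Q}\mathbb E_{g'\sim p}\operatorname{lev}_{Q,g,g'}(f).\tag{2}$$

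> **Algorithm 1 (Priced Optimism).** Input: a prior $p_1$ and a parameter $\eta\ge1$.
>
> In round 1, create the key $k_1=x_1$, give it credit $\omega_1=1$, and set $p_2=p_1$. For $t=2,\dots,T$:
>
> 1. Compute the prices $\lambda_{t,g}$ from $(p_t,S_t,\nu_t)$.
> 2. Observe $x_t$. Let $f_t$ minimize $\bar\ell_t(x_t,f)-\eta V_t(x_t,f)$ over $f\in S_t$, and put $b_t=\bar\ell_t(x_t,f_t)$.
> 3. Draw $U_t$ uniformly from $(0,1)$. If $U_t\le b_t/2$, create and set $k_t=x_t$, $I_t=0$. Otherwise reuse $f_t$ and set $k_t=f_t$, $I_t=1$.
> 4. Add $\omega_t=\min\{1,1/(tU_t)\}$ to the credit of $k_t$. A new key starts from zero.
> 5. Define
> $$\xi_t(g)=\min\Big\{1,\ \min_{f\in S_t}\big[\ell_g(x_t,f)+\lambda_{t,g}(f)/\eta\big]\Big\}$$
> and update
> $$p_{t+1}(dg)\propto\exp\Big(-\frac{4\xi_t(g)}{9\eta}-\frac{I_t}{4}\big(y_t-\ell_g(x_t,f_t)\big)^2\Big)\,p_t(dg).$$

The quantity $\xi_t(g)$ is the loss that $g$ promises after paying its prices. The credits estimate how much traffic each key represents. The creation probability is at most $1/2$, so even a pair with large predicted loss has a constant chance of producing feedback.

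**Computational Complexity.** For a finite class, the algorithm uses a number of arithmetic operations and hypothesis evaluations polynomial in $T$, $r$ and $|\mathcal G|$. We do not claim an efficient implementation for networks.

## 5 Theoretical Analysis

### 5.1 Definitions and Assumptions

**Definition 5.1 (Optima and regret).** Let $ALG$ be the learner's total payment. Let $OPT_h$ be the least payment of any valid decision sequence for the realized contexts. Let
$$OPT_o=\min_{\emptyset\ne Z\subset\mathbb B}\Big[|Z|+\sum_{t=1}^T\min_{z\in Z}\|g^*(x_t)-z\|^2\Big].$$
Then $1\le OPT_o\le OPT_h$. For $C\ge1$, define
$$REG_C(\mathcal G,T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E[ALG-C\cdot OPT_h].$$

The case $C=1$ is ordinary minimax regret. We charge the key that the learner actually selects, as the protocol and proofs of Xu et al. do. (Their displayed formula for $ALG$ uses the nearest key.)

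**Assumption 5.2 (Contexts and noise).** The contexts are i.i.d. from an unknown distribution $\mu$. The noises are i.i.d., independent of the contexts and of the learner's randomness, and satisfy $\mathbb Ee^{sN_t}\le e^{s^2/2}$ for all real $s$.

Our lower bounds use standard Gaussian noise and hold even if $\mu$ is known. Logarithms are natural unless marked, and tildes hide powers of $\log T$.

### 5.2 Regret Bounds

**Theorem 5.3 (Upper bound).** *Let $C_0=2^{16}$ and $0<\varepsilon\le1/24$. Suppose some distribution $q$ over maps $\mathcal X\to\mathbb B$ satisfies*
$$\mathrm{KL}(q\|p_1)\le H,\qquad\sup_x\mathbb E_{g\sim q}\|g(x)-g^*(x)\|^4\le\varepsilon^4.$$
*Then Algorithm 1 with $\eta=(24\varepsilon)^{-2}$ has*
$$\mathbb E[ALG]\le C_0\,\mathbb E[OPT_o]+O\big(H/\varepsilon^2+\varepsilon^2rT\log^7T\big).$$
*In particular, every finite class admits the guarantee*
$$\mathbb E[ALG]\le C_0\,\mathbb E[OPT_o]+O\big(\sqrt{rT\log(2|\mathcal G|)}\,\log^{7/2}T\big).$$
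*The implied constants are absolute.*

*Proof sketch.* The full proof is in Appendices A.1–A.4.

1. (Lemma A.2) The value minimized in Step 2 is at most a constant times the average promise $\xi_t(g)$, plus $1/T$. The credit-weighted average price is $\tilde O(r)$.
2. (Lemmas A.3 and A.4) The promises of the true embedding sum to $O(\mathbb E[OPT_o])$, plus prediction errors and credit-weighted prices.
3. (Lemma A.5) Exponential weights compare the average promise with the true one, and pay for the variances and prediction errors.

The next theorem shows that the additive term is optimal.

**Theorem 5.4 (Lower bound).** *Let $r,n\ge1$ be integers, put $K=\max\{r,2\}$, and suppose $nK\le T$. Let $M=\lceil24K\log(2T)\rceil$. There are a class of at most $M^n$ embeddings into $\mathbb B$ and a context distribution with the following properties.*

- *For every member of the class, $OPT_h\le K$ surely.*
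- *Every algorithm has $\mathbb E[ALG]\ge10^{-5}\sqrt{nKT}$ for some member.*

The bound on $REG_C$ therefore survives competitive ratios as large as a constant times $\sqrt{nT/K}$. A related construction lies inside the original quadratic model.

**Theorem 5.5 (Lower bound for quadratic losses).** *Let $C\ge1$, $6\le r\le d$, $d\ge128C+4$ and $T\ge200rd^3$. Consider contexts in the unit ball of $\mathbb R^d$ and losses $(x-f)^\top W(x-f)$ with $W\succeq0$, $\operatorname{rank}W\le r$ and $\operatorname{tr}W\le1/4$. For this class,*
$$REG_C=\Omega\Big(\sqrt{dT\min\{r,d/C\}}\Big).$$

For $r=d$ and constant $C$, this is $\Omega(d\sqrt T)$. Thus the additive term stated by Xu et al. can be reduced by at most a factor $O(\sqrt{\log T})$, whatever constant replaces 60. Both lower bounds are proved in Appendices A.5–A.7.

## 6 Performance on Concrete Classes

**Corollary 6.1.** *Fix $C\ge C_0$ and let $T$ be sufficiently large. In each row below, every class of the stated kind has $REG_C=\tilde O(\text{rate})$, and some such class has $REG_C=\tilde\Omega(\text{rate})$. If $r\le2$, the same holds for $C=1$.*

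| | Class | Range | Rate |
|---|---|---|---|
| (a) | At most $e^H$ embeddings | $2\log T\le H\le T/r$ | $\sqrt{rHT}$ |
| (b) | A ReLU architecture with at most $P$ parameters | $c_1r\log T\le P\le T/r$ | $\sqrt{rPT}$ |
| (c) | Sup-norm metric entropy at most $\varepsilon^{-\alpha}$ at every scale $\varepsilon$ | fixed $r$ and $\alpha>0$ | $T^{(\alpha+2)/(\alpha+4)}$ |
| (d) | All $x\mapsto\langle\vartheta,x\rangle$ with $\lVert\vartheta\rVert\le1/2$, on the unit ball in dimension $d$ | $c_1\log T\le d\le\infty$ | $\min\{\sqrt{dT},T^{2/3}\}$ |

Here $c_1$ is an absolute constant. In (b), the depth is $O(1)$, connections may be sparse, inputs and parameters have magnitude $T^{O(1)}$, and outputs are projected onto $\mathbb B$. In (d), $d=\infty$ means a separable Hilbert space, which is the kernel case.

*Proof of the upper bounds.* Row (a) is Theorem 5.3. In (b), the output is $T^{O(1)}$-Lipschitz in the parameters, so a parameter grid gives a $1/T$-cover of log-size $O(P\log T)$. Take $p_1$ uniform on the cover and $q$ a point mass, and optimize $\varepsilon$. In (c), use an $\varepsilon$-cover with $\varepsilon=T^{-1/(\alpha+4)}$.

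In (d), a $1/T$-net of parameters gives $\tilde O(\sqrt{dT})$. For the other bound, let $\vartheta$ have independent $N(0,\varepsilon^2/2)$ coordinates under $p_1$, and shift their means to $\vartheta^*$ under $q$. Clip outputs to $[-1/2,1/2]$. For each $x$, the series $\sum_i\vartheta_ix_i$ converges almost surely, even if $d=\infty$. The fourth moment of the error is at most $3\varepsilon^4/4$, and $\mathrm{KL}(q\|p_1)\le1/(4\varepsilon^2)$. Take $\varepsilon=T^{-1/6}$.

If $r\le2$, a grid of spacing $T^{-1/4}$ gives $OPT_o=O(\sqrt T)$, which every rate absorbs. This proves the upper bounds for $C=1$. The lower bounds are proved in Appendix A.8. ∎

## 7 Discussions

**Confidence-Based Creation.** The rule of Xu et al. creates with probability given by an upper confidence bound on the loss. Its direct extension fails for a single ReLU. Take $g_\vartheta(x)=(\langle\vartheta,x\rangle-1/2)_+$ with $\|\vartheta\|\le1$. Let $\mu$ be uniform on $2T$ unit vectors with pairwise inner products at most $1/2$. Such vectors exist in dimension $O(\log T)$. Let $\vartheta^*=0$, so that $OPT_h=1$.

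With probability at least $1/2$, the context $x_t$ is new. The hypothesis $\vartheta=x_t$ then agrees with the truth on every past pair, and predicts loss $1/4$ for every available key. A confidence set defined by fit to past feedback contains this hypothesis whenever it contains the truth. The rule therefore creates $\Omega(T)$ actions, whereas Theorem 5.3, applied to a net of parameters, gives total cost $\tilde O(\sqrt T)$.

**Remaining Gaps.** Rows (a)–(c) give worst-case rates over classes, and a particular class may be easier. For quadratic losses of rank $r$, our bounds are $\Omega(\sqrt{rdT})$ and $\tilde O(r\sqrt{dT})$, which differ when $r$ grows. The constant $C_0$ and the logarithmic factors have not been optimized.

## 8 Conclusion

For squared-distance losses, the worst-case cost of learning when to reuse is determined by the output dimension of the embedding and the statistical size of its class. It equals $\tilde\Theta(\sqrt{rT\log|\mathcal G|})$, however large the library becomes. This answers the statistical side of the function-approximation question of Xu et al. for embedding losses. Whether an oracle-efficient algorithm attains the same rate remains open.

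# Appendix

## A Proof Details

In A.1–A.4, sums over $t$ run from $2$ to $T$ unless stated otherwise. Let $\mathcal F_t$ be generated by $(x_s,U_s,N_s)_{s\le t}$, where $U_1$ is an auxiliary uniform variable. Define
$$e_t=|b_t-\ell(x_t,f_t)|,\qquad\Phi(Z)=\mathbb E_{x\sim\mu}\min_{z\in Z}\|g^*(x)-z\|^2,\qquad POP=\inf_Z\big[|Z|+T\Phi(Z)\big].$$
The infimum is over nonempty finite $Z\subset\mathbb B$.

### A.1 Properties of the Prices

We first recall the region-growing construction of sparse covers.

**Lemma A.1 (Sparse cover).** *Let $(S,\rho)$ be a pseudometric space with at most $T$ points, and let $\gamma>0$ be a scale. There is a family of subsets of $S$ such that:*

1. *each member has diameter at most $(4L-2)\gamma$;*
2. *each point lies in at most $L$ members;*
3. *each nonempty subset of diameter at most $\gamma$ lies in some member.*

*Proof.* Work in phases until all points are processed. At the start of a phase, let $R$ be the set of unprocessed points. While $R\ne\emptyset$, choose $v\in R$ and put $R_i=\{u\in R:\rho(u,v)\le2i\gamma\}$. Take the least $i\ge0$ with $|R_{i+1}|\le2|R_i|$. Output the closed $\gamma$-neighborhood of $R_i$ in $S$, declare $R_i$ processed, and delete $R_{i+1}$ from $R$.

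Minimality gives $|R_i|\ge2^i$, so $i\le\log_2T$ and the output has diameter at most $(4i+2)\gamma\le(4L-2)\gamma$. The sets processed in one phase are more than $2\gamma$ apart, so their outputs are disjoint. Each phase processes at least half of the unprocessed points, so there are at most $L$ phases. Finally, the $\gamma$-ball around each point lies in the output produced when that point is processed. ∎

**Lemma A.2 (Price inequalities).** *In every round $t\ge2$, for every map $g:\mathcal X\to\mathbb B$,*
$$\sum_{f\in S_t}\nu_t(f)\lambda_{t,g}(f)\le2^{11}rL^5\nu_t(S_t).\tag{3}$$
*Moreover,*
$$b_t-\eta V_t(x_t,f_t)\le4\,\mathbb E_{g\sim p_t}\xi_t(g)+1/T.\tag{4}$$

*Proof.* Omit the index $t$. There are at most $L$ scales, and at each scale a key lies in at most $L$ sets. By (1) and (2), the left side of (3) is at most $512L^5(2r+2)\nu(S)$. This proves (3).

Let $\psi\le1$ be the left side of (4). We may assume $\psi>1/T$. By the choice of $f_t$, every key satisfies
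$$\bar\ell(x,f)\ge\psi>1/T,\qquad V(x,f)\le\bar\ell(x,f)/\eta.\tag{5}$$

Call a scale $j$ *active* if some key is within $\rho$-distance $2^{-j}$ of $x$. These keys form a set of diameter at most $2^{1-j}$, so some $Q_j\in\mathcal Q_j$ contains them all. Every $f\in Q_j$ has
$$\rho(x,f)\le2^{-j}+(4L-2)2^{1-j}\le8L2^{-j}.$$
By (5), $V(x,f)\le64L^24^{-j}/\eta$ on $Q_j$.

Put $D_{g,g'}(f)=\ell_{g'}(x,f)-\ell_g(x,f)$. Expanding the squares shows that $D_{g,g'}$ belongs to the function space used in (1). Define
$$R(g)=\sum_{j\text{ active}}4^{j+1}\,\mathbb E_{g'\sim p}\|D_{g,g'}\|_{Q_j}^2.$$
For independent $g,g'\sim p$, we have $\mathbb ED_{g,g'}(f)^2=2V(x,f)$. Hence $\mathbb E_pR(g)\le512L^3/\eta$. By Markov's inequality, $R(g)\le1024L^3/\eta$ with $p$-probability at least $1/2$.

Fix such a $g$ and any key $f$. By (5), some scale $j$ satisfies $4^{-j-1}<\bar\ell(x,f)\le4^{-j}$. This scale is active, and $f\in Q_j$. Write $\Lambda=\mathbb E_{g'}\operatorname{lev}_{Q_j,g,g'}(f)$. By (1) and Cauchy–Schwarz,
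$$\bar\ell(x,f)-\ell_g(x,f)=\mathbb E_{g'}D_{g,g'}(f)\le\sqrt{\Lambda\,4^{-j-1}R(g)}\le\tfrac12\bar\ell(x,f)+\tfrac12\Lambda R(g).$$
Therefore
$$\psi\le\bar\ell(x,f)\le2\ell_g(x,f)+\Lambda R(g)\le2\big[\ell_g(x,f)+\lambda_g(f)/\eta\big].$$
Since $f$ was arbitrary and $\psi\le1$, we get $\psi\le2\xi(g)$. This holds with $p$-probability at least $1/2$, which gives (4). ∎

### A.2 A Comparator That Pays the Average Price

**Lemma A.3 (Priced comparator).** *Let $h_t:S_t\to[0,\infty)$ be $\mathcal F_{t-1}$-measurable. Then*
$$\mathbb E\sum_t\min\Big\{1,\min_{f\in S_t}[\ell(x_t,f)+h_t(f)]\Big\}\le28\,POP+12\,\mathbb E\sum_te_t+4\,\mathbb E\sum_t\sum_{f\in S_t}\nu_t(f)h_t(f).$$

*Proof.* Fix a nonempty finite $Z\subset\mathbb B$. Partition $\mathcal X$ according to the center nearest to $g^*(x)$, and discard null cells. For a cell $A$ with center $z$, put
$$a=\mathbb E\big[\|g^*(x)-z\|^2\mid x\in A\big],\qquad A^\circ=\{x\in A:\|g^*(x)-z\|^2\le2a\}.$$
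By Markov's inequality, $\beta:=\mu(A^\circ)\ge\mu(A)/2$.

*Marks.* Put $u_s=2/(2+s\beta)$ and $\tau=2/\beta$. Round $s\ge1$ is a *mark* of $A$ if $x_s\in A^\circ$ and $U_s\le u_s$. These events depend only on $(x_s,U_s)$. They are independent and have probabilities $2/(s+\tau)$.

For $s\ge0$, let $G_s$ count the rounds $t>s$ with no mark strictly between $s$ and $t$. This variable is independent of $\mathcal F_s$, and
$$\mathbb EG_s\le\sum_{t=s+1}^\infty\ \prod_{i=s+1}^{t-1}\frac{i+\tau-2}{i+\tau}=\sum_{t=s+1}^\infty\frac{(s+\tau-1)(s+\tau)}{(t+\tau-2)(t+\tau-1)}=s+\tau.$$
Since $s+\tau=2/(\beta u_s)$,
$$\mu(A)\,\mathbb EG_s\le4/u_s.\tag{6}$$

*The comparator.* Let $\sigma$ be the first mark at which the algorithm creates, with $\sigma=\infty$ if there is none. At time $t$, let $s$ be the latest mark with $s\le\min\{t-1,\sigma\}$, and serve all of $A$ by the key $k_s\in S_t$. If no such mark exists, use the cap $1$.

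These choices are $\mathcal F_{t-1}$-measurable, so we may integrate over $x_t\sim\mu$. By (6) with $s=0$, the cap contributes at most $4$ per cell.

*Prices.* At a mark, $sU_s\le2/\beta$, so $\omega_s\ge\beta/2\ge\mu(A)/4$. Different cells have different marks. The conditional expected price at time $t$ is therefore at most
$$4\sum_{s<t}\omega_sh_t(k_s)=4\sum_{f\in S_t}\nu_t(f)h_t(f).$$

*Losses.* For $x\in A$ and a mark $s$,
$$\ell(x,k_s)\le3\big(\|g^*(x)-z\|^2+2a+\ell(x_s,k_s)\big).$$
The first two terms contribute at most $9T\Phi(Z)$ over all cells and rounds. The third vanishes when $s=\sigma$.

A mark $s<\sigma$ has $s\ge2$ and $k_s=f_s$, and it is used in $G_s$ rounds. By (6), the third term contributes for cell $A$ at most
$$\sum_{s=2}^T\frac{12}{u_s}\,\mathbb E\big[\mathbf 1\{\sigma\ge s,\ x_s\in A^\circ,\ b_s/2<U_s\le u_s\}\,\ell(x_s,f_s)\big].$$
Let $E_s=\{\sigma\ge s,\ x_s\in A^\circ,\ b_s/2<u_s\}$. This event, $f_s$ and $b_s$ are all determined before $U_s$ is drawn. Integrating over $U_s$ bounds the last display by $12\sum_s\mathbb E[\mathbf 1_{E_s}(b_s+e_s)]$.

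On $E_s$, the event $U_s\le b_s/2$ forces $\sigma=s$. Hence $\mathbb E[\mathbf 1_{E_s}b_s]\le2\Pr[\sigma=s]$, and the contribution is at most
$$24+12\sum_s\mathbb E\big[e_s\mathbf 1\{x_s\in A\}\big].$$

Summing over cells proves the claim with $28|Z|+9T\Phi(Z)$ in place of $28\,POP$. Take the infimum over $Z$. ∎

**Lemma A.4 (Population optimum).** *We have $POP\le24\,\mathbb E[OPT_o]$.*

*Proof.* Let $Z^*$ attain $OPT_o$ for the points $g^*(x_1),\dots,g^*(x_T)$, and fix its clusters. Then color each point red or blue by an independent fair coin. Let $Z'$ be an optimal nonempty center set for the red points, chosen using only those points. Its cost on the red points, including $|Z'|$, is at most $OPT_o$.

In a cluster with $n_b$ blue and $n_r$ red points, assign blue points to red points, using each red point at most twice. This leaves $(n_b-2n_r)_+$ blue points unassigned. Let $\varphi$ be the golden ratio. Since $y_+\le\varphi^y$ for all real $y$ and $\varphi+\varphi^{-2}=2$, averaging over the colors gives
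$$\mathbb E(n_b-2n_r)_+\le\mathbb E\varphi^{n_b-2n_r}=1.$$

An unassigned point has squared distance at most $1$ from $Z'$. If a blue point $v$ is assigned to $v'$ in the cluster of $z\in Z^*$, then
$$\operatorname{dist}(v,Z')^2\le3\big(\|v-z\|^2+\|v'-z\|^2+\operatorname{dist}(v',Z')^2\big).$$
Summing these bounds charges the cost of each of $Z^*$ and $Z'$ at most six times. Thus
$$\mathbb E\Big[|Z'|+\sum_{v\text{ blue}}\operatorname{dist}(v,Z')^2\Big]\le12\,\mathbb E[OPT_o].$$

Given the colors and the red points, the $T_b$ blue points are still i.i.d. with their original law. The left side therefore equals $\mathbb E[|Z'|+T_b\Phi(Z')]$, which is at least $\mathbb E[T_b/T]\,POP=POP/2$. ∎

### A.3 The Exponential Weights

Write $\delta_t(g)=\ell_g(x_t,f_t)-\ell(x_t,f_t)\in[-1,1]$.

**Lemma A.5 (Optimistic estimation).** *For every fixed distribution $q$,*
$$\mathbb E\sum_t(b_t+\eta e_t^2)\le1+36\eta\,\mathrm{KL}(q\|p_1)+\mathbb E\sum_t\mathbb E_{g\sim q}\big[16\xi_t(g)+9\eta\delta_t(g)^2\big].$$

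*Proof.* Up to a factor independent of $g$, the update multiplies $p_t$ by
$$w_t(g)=\exp\Big(-\frac{4\xi_t(g)}{9\eta}-\frac{I_t}4\big(\delta_t(g)^2-2N_t\delta_t(g)\big)\Big).$$
Condition on $\mathcal F_{t-1}$ and $x_t$. Reuse has probability at least $1/2$, and sub-Gaussianity gives $\mathbb Ee^{-\delta^2/4+N_t\delta/2}\le e^{-\delta^2/8}$. Using $1-e^{-y}\ge y/(1+y)$ for $y\ge0$,
$$\mathbb E[w_t(g)\mid\mathcal F_{t-1},x_t]\le\Big(1-\frac{2\xi_t(g)}{9\eta}\Big)\Big(1-\frac{\delta_t(g)^2}{18}\Big)\le1-\frac{\xi_t(g)}{9\eta}-\frac{\delta_t(g)^2}{36}.$$
Together with $\log y\le y-1$, this gives
$$\mathbb E\log\mathbb E_{p_t}w_t\le-\mathbb E\,\mathbb E_{p_t}\Big[\frac{\xi_t}{9\eta}+\frac{\delta_t^2}{36}\Big].$$

On the other hand, the normalizers telescope, and the variational formula for relative entropy gives
$$\sum_t\log\mathbb E_{p_t}w_t=\log\mathbb E_{p_1}\prod_tw_t\ge\sum_t\mathbb E_q\log w_t-\mathrm{KL}(q\|p_1).$$
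Each $I_tN_t\delta_t(g)$ has mean zero. Take expectations, combine the two bounds, and multiply by $36\eta$:
$$\mathbb E\sum_t\mathbb E_{p_t}[4\xi_t+\eta\delta_t^2]\le36\eta\,\mathrm{KL}(q\|p_1)+\mathbb E\sum_t\mathbb E_q[16\xi_t+9\eta\delta_t^2].$$
Finally, $\mathbb E_{p_t}\delta_t^2=V_t(x_t,f_t)+e_t^2$. By (4), each summand on the left is at least $b_t+\eta e_t^2-1/T$. ∎

### A.4 Proof of Theorem 5.3

Fix $x,f$ and put $\zeta=\|g(x)-g^*(x)\|+\|g(f)-g^*(f)\|$. Then $|\sqrt{\ell_g}-\sqrt\ell|\le\zeta$ at $(x,f)$, while $\mathbb E_q\zeta^2\le4\varepsilon^2$ and $\mathbb E_q\zeta^4\le16\varepsilon^4$. Hence, at every pair,
$$\mathbb E_q\ell_g\le2\ell+8\varepsilon^2,\qquad\mathbb E_q(\ell_g-\ell)^2\le\mathbb E_q[8\zeta^2\ell+2\zeta^4]\le32\varepsilon^2(\ell+\varepsilon^2).\tag{7}$$
Since $\eta\varepsilon^2=1/576$, the second inequality gives
$$9\eta\,\mathbb E_q\delta_t^2\le\tfrac12(b_t+e_t+\varepsilon^2).\tag{8}$$

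Put $h_t=\mathbb E_{g\sim q}\lambda_{t,g}/\eta$, which is $\mathcal F_{t-1}$-measurable. By concavity of the minimum and (7),
$$\mathbb E_q\xi_t\le2\min\Big\{1,\min_{f\in S_t}[\ell(x_t,f)+h_t(f)]\Big\}+8\varepsilon^2.$$
Also $\mathbb E\omega_s=(1+\log s)/s$, so $\mathbb E\nu_t(S_t)\le L^2$. Lemma A.3 and (3) now give
$$\mathbb E\sum_t\mathbb E_q\xi_t\le56\,POP+24\,\mathbb E\sum_te_t+O(rL^7T/\eta).\tag{9}$$

Substitute (8) and (9) into Lemma A.5:
$$\mathbb E\sum_t\big(\tfrac12b_t+\eta e_t^2\big)\le1+896\,POP+385\,\mathbb E\sum_te_t+O(\eta H+rL^7T/\eta).$$
Round $t\ge2$ creates with probability $b_t/2$ and has reuse loss at most $b_t+e_t$. Therefore
$$\begin{aligned}\mathbb E[ALG]&\le1+\mathbb E\sum_t\big(\tfrac32b_t+e_t\big)\\&\le4+2688\,POP+\mathbb E\sum_t\big(1156e_t-3\eta e_t^2\big)+O(\eta H+rL^7T/\eta).\end{aligned}$$
Each term $1156e_t-3\eta e_t^2$ is at most $O(1/\eta)$. By Lemma A.4 and $OPT_o\ge1$, we have $4+2688\,POP\le2^{16}\,\mathbb E[OPT_o]$. This proves the first claim.

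For a finite class, take $p_1$ uniform, $q$ the point mass at $g^*$, $H=\log(2|\mathcal G|)$, and $\varepsilon^4=H/(rTL^7)$. If this $\varepsilon$ exceeds $1/24$, the claimed additive term is $\Omega(T)$, and $ALG\le T$ suffices. ∎

### A.5 A Common Lemma for the Lower Bounds

Let contexts be uniform on $[n]\times\mathcal Z$, where $|\mathcal Z|=m$ and $n\le T$. Call the first coordinate the *type*. Let $\theta_1,\dots,\theta_n$ be independent hidden variables with finite ranges, and let $\theta_{-a}$ denote all of them except $\theta_a$.

**Lemma A.6 (Hidden matches).** *Let $0<\kappa\le3/4$, and suppose $\Delta:=10^{-4}\sqrt{n/(\kappa T)}\le1$. Suppose the loss is $\ell_0(x,f)-\Delta\chi_\theta(x,f)$, where:*

1. *$\ell_0$ does not depend on $\theta$, and $\ell_0(x,f)\ge\Delta$ whenever $x\ne f$;*
2. *$\chi_\theta(x,f)\in\{0,1\}$ depends on $\theta$ only through the variables of the types of $x$ and $f$;*
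3. *if $a$ is either of these types, then $\Pr[\chi_\theta(x,f)=1\mid\theta_{-a}]\le\kappa$.*

*Under standard Gaussian noise, every algorithm has $\mathbb E[ALG]\ge\min\{nm/16,\ T\Delta/8\}$, where the expectation includes $\theta$.*

*Proof.* A *match* is a reuse round with $\chi_\theta(x_t,f_t)=1$. An *$a$-round* is a reuse round in which $x_t$ or $f_t$ has type $a$. Put $B=\lceil64T/n\rceil\le65T/n$. A type $a$ is *saturated* once $B$ $a$-rounds have occurred.

At most $2T/B\le n/32$ types are ever saturated. Since $x_t$ is independent of the past, the expected number of arrivals whose type is already saturated is at most $T/32$.

Let $Y_a\le B$ count the matches among the first $B$ $a$-rounds in which the arriving context has type $a$. Fix $\theta_{-a}$, and stop the transcript after the $B$th $a$-round or at time $T$. Let $P_j$ be its law when $\theta_a=j$. Let $P_\circ$ be its law when feedback in $a$-rounds has mean $\ell_0$. By condition 2, $P_\circ$ does not depend on $j$.

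Write $Y_a^j$ for the count evaluated with $\theta_a=j$, and average $j$ over the law of $\theta_a$. Type $a$ arrives $T/n$ times in expectation. Condition 3 and the chain rule for relative entropy give
$$\mathbb E_j\mathbb E_{P_\circ}Y_a^j\le\kappa T/n,\qquad\mathbb E_j\mathrm{KL}(P_\circ\|P_j)\le\kappa B\Delta^2/2.$$
By Pinsker's and Jensen's inequalities,
$$\mathbb EY_a\le\frac{\kappa T}n+\frac B2\sqrt{\kappa B\Delta^2}\le\Big(\frac34+\frac{65^{3/2}}{2\cdot10^4}\Big)\frac Tn\le\frac{25T}{32n}.$$
Sum over $a$ and add the arrivals of saturated types. The expected number of matches is at most $13T/16$.

If $\mathbb E|S_{T+1}|\ge nm/16$, the creation costs prove the lemma. Otherwise, the expected number of rounds with $x_t\in S_t$ is at most $T/16$. In expectation, at least $T/8$ rounds then have $x_t\notin S_t$ and no match. Each costs at least $\Delta$, whether the learner creates or reuses. ∎

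### A.6 Proof of Theorem 5.4

Put $\kappa=3/(2K)$. There is a set $\mathcal Z$ of $T$ words in $[K]^M$ with two properties:

- (i) No letter occupies more than $\kappa M$ positions of any word.
- (ii) No two words agree in more than $\kappa M$ positions.

Indeed, draw $T$ independent uniform words. There are at most $TK+\binom T2\le2T^2$ counts to control, each with law $\mathrm{Bin}(M,1/K)$. By Chernoff's bound, each exceeds $\kappa M$ with probability at most $e^{-M/(12K)}\le1/(4T^2)$. Property (ii) also makes the words distinct.

Let $\Delta=10^{-4}\sqrt{2nK/(3T)}\le10^{-4}$. Choose $v_1,\dots,v_K\in\mathbb B$ at pairwise squared distance $\Delta$. For $r\ge2$, take $v_k=\sqrt{\Delta/2}\,\mathbf e_k$, where $\mathbf e_k$ is a standard basis vector. For $r=1$, take $\pm\sqrt\Delta/2$.

Each type $a$ has a hidden pointer $\theta_a\in[M]$. Define the *pointer class* by
$$g_\theta(a,w)=v_{w_{\theta_a}},\qquad(a,w)\in[n]\times\mathcal Z.$$
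Call $w_{\theta_a}$ the *label* of the context. Creating at the first appearance of each label gives $OPT_h\le K$.

Draw the pointers independently and uniformly. Put $\ell_0(x,f)=\Delta\mathbf 1\{x\ne f\}$, and let $\chi_\theta$ indicate distinct contexts with equal labels. Conditions 1 and 2 of Lemma A.6 are immediate. Condition 3 follows from (i) for different types and from (ii) for equal types. With $m=T$, the lemma gives
$$\mathbb E[ALG]\ge T\Delta/8\ge10^{-5}\sqrt{nKT}.$$
Some fixed $\theta$ attains this bound. ∎

### A.7 Proof of Theorem 5.5

Set
$$n=d-4,\quad K=\min\Big\{r-4,\Big\lfloor\frac n{64C}\Big\rfloor\Big\},\quad\Delta=10^{-4}\sqrt{\frac{nK}T},\quad m=\Big\lceil\frac{2T\Delta}n\Big\rceil.$$
The hypotheses imply $2\le K\le n$, $n\Delta\le10^{-4}$ and $2T\Delta/n\ge1$. Hence
$$m\le4T\Delta/n=4\cdot10^{-8}K/\Delta\le(16\sqrt\Delta)^{-4}.$$
We can therefore choose a set $\mathcal Z$ of $m$ points in $(\sqrt\Delta\,\mathbb Z)^4\cap[0,1/16]^4$.

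Represent $(a,z)\in[n]\times\mathcal Z$ by $(\mathbf e_a/\sqrt2,\,5z)\in\mathbb R^d$. Its squared norm is at most $1/2+25/64<1$. Draw each $\theta_a$ independently and uniformly from $[K]$, and define the linear map
$$A(u,v)=\Big(\sqrt\Delta\sum_au_a\mathbf e_{\theta_a},\ v/5\Big)\in\mathbb R^{K+4}.$$
The matrix $W=A^\top A$ has rank at most $r$ and trace $n\Delta+4/25\le1/4$. The loss between $(a,z)$ and $(a',z')$ is
$$\Delta\mathbf 1\{\theta_a\ne\theta_{a'}\}+\|z-z'\|^2.$$

Apply Lemma A.6 with $\kappa=1/K$, $\ell_0=\Delta\mathbf 1\{a\ne a'\}+\|z-z'\|^2$ and $\chi_\theta=\mathbf 1\{a\ne a',\ \theta_a=\theta_{a'}\}$. Since $nm\ge2T\Delta$, it gives $\mathbb E[ALG]\ge T\Delta/8$.

Creating once for each pair $(\theta_a,z)$ that appears gives $OPT_h\le Km$. Thus $C\cdot OPT_h\le4CKT\Delta/n\le T\Delta/16$, and
$$REG_C\ge T\Delta/16=\Omega\Big(\sqrt{dT\min\{r,d/C\}}\Big).\qquad∎$$

### A.8 Proof of the Lower Bounds in Corollary 6.1

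We realize the pointer class in each model. In every case below, $n\ge1$ and $nK\le T$ for large $T$, and $nT/K\to\infty$. Theorem 5.4 then gives
$$REG_C\ge10^{-5}\sqrt{nKT}-CK=\Omega(\sqrt{nKT})$$
for every fixed $C\ge1$.

**(a)** Take $n=\lfloor H/(2\log T)\rfloor$. Since $M\le T^2$ for large $T$, the class has at most $e^H$ members. The bound is $\Omega(\sqrt{rHT/\log T})$.

**(b)** Encode $(a,w)$ as $(\mathbf e_a,w)\in\mathbb R^{n+M}$. One unit with $n$ weights computes $j=\theta_a$. For integers $u,i$,
$$\mathbf 1\{u=i\}=(u-i+1)_+-2(u-i)_++(u-i-1)_+.$$
The label equals $\sum_{i=1}^M(w_i-K+K\mathbf 1\{j=i\})_+$. Applying the indicator identity to the label produces the corresponding $v_k$ with $O(K)$ further parameters. The network has constant depth and $O(n+M)$ parameters of magnitude $T^{O(1)}$. If $c_1$ is large enough, we may take $n=\Theta(P)$ with $n\le P/2$. The bound is $\Omega(\sqrt{rPT})$.

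**(c)** Use the scalar pointer class in the first coordinate, with $n=\lfloor T^{\alpha/(\alpha+4)}/\log M\rfloor$. Its sup-norm diameter is at most $\sqrt\Delta\le T^{-1/(\alpha+4)}$. At scales $\varepsilon\ge\sqrt\Delta$ its entropy is zero. At smaller scales the entropy is at most $n\log M\le\varepsilon^{-\alpha}$. The bound is $\tilde\Omega(T^{(\alpha+2)/(\alpha+4)})$.

**(d)** Use the scalar pointer class with $n=\lfloor\min\{d,T^{1/3}\}/M\rfloor$, and write the letters as $\pm1$. In $\mathbb R^{nM}$, put
$$x=\frac{\mathbf e_a\otimes w}{\sqrt M},\qquad\vartheta=\frac{\sqrt{\Delta M}}2\sum_{a'}\mathbf e_{a'}\otimes\mathbf e_{\theta_{a'}}.$$
Then $\|x\|=1$ and $\langle\vartheta,x\rangle=g_\theta(a,w)$. Since $nM\le T^{1/3}$ and $\Delta\le\sqrt{n/T}\le T^{-1/3}$, we have $\|\vartheta\|^2=\Delta nM/4\le1/4$. The bound is $\Omega\big(\min\{\sqrt{dT},T^{2/3}\}/\sqrt{\log T}\big)$. ∎
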